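# LEAST DISTANCE INEFFICIENCY MEASURES IN DEA: A COUNTEREXAMPLE FOR ALL NORMS AND A STRONGLY MONOTONIC ASYMMETRIC DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract** Ando, Kai, Maeda and Sekitani showed that the least $p$-norm distance to the strongly efficient frontier can violate weak monotonicity, and they modified it into a weakly monotonic measure. We construct four DMUs on which the unmodified measure fails for every norm, even one chosen after seeing the data, and we determine exactly the data sizes for which this can happen. For variable returns to scale and at least three inputs and outputs in total, we then characterize the convex, positively homogeneous distances that are weakly or strongly monotonic on all data sets. One of them has a closed form with no parameter. It is strongly monotonic over the original frontier of every positive data set, under constant or variable returns to scale.

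**Keywords:** DEA, closest target, monotonicity, asymmetric distance

## 1. Introduction

Data Envelopment Analysis (DEA) assigns a score and an improvement target to each Decision Making Unit (DMU). A target should lie on the strongly efficient frontier $E$ and should be easy to reach. A score should respect dominance: it is weakly monotonic if a dominated activity never looks better than the activity dominating it, and strongly monotonic if it always looks worse. The range-adjusted measure (RAM) [6] is strongly monotonic, but it selects a farthest dominating target.

Briec [5] measured inefficiency by the least $p$-norm distance to the weakly efficient frontier, and Baek and Lee [4] used the least distance to $E$. Pastor and Aparicio [11] showed that the latter measure is not monotonic, and asked whether closest targets are compatible with strong monotonicity over $E$. Ando et al. [1] proved two results on this question. There is a data set on which every $p$-norm violates weak monotonicity (their Proposition 2.1). Weak monotonicity is recovered if the assessed activity may first be worsened at no cost (their Proposition 3.1).

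Later work reached strong monotonicity in two ways. Aparicio and Pastor [3], Zhu et al. [14] and Sekitani and Zhao [12] extend full-dimensional efficient facets, and Hori and Sekitani [9] use production trade-offs under which all facets have positive normals. These approaches change the frontier. Fukuyama et al. [7], whose work is closest to our positive results, keep the frontier. They enlarge free disposal to a trade-off set, and the trade-offs must be small enough for the data at hand. Separately, Ando et al. [2] proved monotonicity of the unmodified measure for special classes of models.

Two questions remain. Can the least distance always be made monotonic by fitting the norm to the data? For the counterexample of [1] it can, as we shall see. And can a single distance, fixed in advance, be strongly monotonic for all data?

This paper answers the first question negatively. There are four DMUs on which every norm reverses dominance by any prescribed factor (Proposition 2.3). Counterexamples valid for all norms exist exactly when there are at least four DMUs and the total number of inputs and outputs is at least three under variable returns to scale (VRTS), or four under constant returns to scale (CRTS). For all other sizes, some norm is strongly monotonic (Proposition 2.5).

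The second question has a positive answer once symmetry is dropped. Under VRTS in dimension at least three, we find all convex, positively homogeneous distances that are weakly or strongly monotonic on every data set (Proposition 3.1). The characterization shows that the costless worsening used in [1] is necessary, and that no piecewise linear distance is always strongly monotonic. The distance $\|v^+\|_1^2/\|v\|_1$ is strongly monotonic under both VRTS and CRTS (Proposition 3.3). It also makes the measure of [1] strongly monotonic with an arbitrarily small relative change, uniformly over all data (Proposition 3.4).

Section 2 treats norms, and Section 3 treats asymmetric distances. Section 4 discusses computation and unit invariant variants. Section 5 concludes.

## 2. Limitation of Symmetric Distances

There are $J$ DMUs with inputs $x_j\in\mathbb R^N_{++}$ and outputs $y_j\in\mathbb R^M_{++}$, where $N,M\ge1$. Put $n=N+M$. We write an activity as $z=(-x,y)$ and the data as $a^j=(-x_j,y_j)$, so that larger vectors are better. We write $z\prec z'$ if $z\le z'$ and $z\ne z'$. The $k$th unit vector is $e_k$, the vector of ones is $\mathbf 1$, the positive part of $v$ is $v^+$, and $wz$ is the inner product.

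Let $P$ be the *hull* of the data, meaning the convex hull under VRTS and the conical hull under CRTS. The production possibility set is $T=P-\mathbb R^n_+$, and $T_+$ is its part with positive inputs and outputs. The strongly efficient frontier $E$ is the set of maximal elements of $T$, or equivalently of $P$.

We use two standard facts. Every point of $T$ lies below a point of $E$. A point of $T$ belongs to $E$ if and only if it maximizes $wz$ over $T$ for some $w>0$ [10]. Thus $E$ is a finite union of faces of $P$.

Consider the following axioms for $f:T\to[0,\infty)$, labeled as in [1].

**Axiom A:** $f(z)=0$ if and only if $z\in E$.

**Axiom C:** $z\le z'$ implies $f(z)\ge f(z')$.

**Axiom C′:** $z\prec z'$ implies $f(z)>f(z')$.

The measure $f$ is *weakly monotonic over $E$* if it satisfies A and C, and *strongly monotonic over $E$* if it satisfies A and C′. For an arbitrary norm on $\mathbb R^n$, define

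$$
\begin{aligned}
\bar f(z)&=\min\{\|q-z\| \mid q\in E\},\\
\bar f_{xy}(z)&=\min\{\|q-z\| \mid q\in E,\ q\ge z\},\\
\hat f(z)&=\min\{\|q-\hat z\| \mid q\in E,\ \hat z\le z\}.
\end{aligned}
$$

All three satisfy Axiom A. For $p$-norms they are the measures of [1].

Table 1: A counterexample for all norms under VRTS

| DMU | $x_1$ | $x_2$ | $y$ |
|---|---|---|---|
| 0 | 5 | 5 | 5 |
| 1 | 4 | 9 | 1 |
| 2 | 9 | 4 | 1 |
| 3 | 9 | 9 | 6 |

Table 1 shows the idea of this section. For $i=1,2,3$, the vector $a^i-a^0$ has $i$th coordinate $1$ and other coordinates $-4$. By Proposition 2.1 below, $E$ consists of the three segments $[a^0,a^i]$.

Given a norm, let $d$ maximize $\|d\|_\infty/\|d\|$. By symmetry and scaling, we may assume $d_i=\|d\|_\infty=1$ for some $i$. For $k\ne i$ we have
$$z:=a^i-d\ \le\ z':=a^0-3e_k .$$
Clearly $\bar f(z)\le\|d\|$. Since $\max\{4t,|3-4t|\}\ge3/2$, the $\infty$-norm distance from $z'$ to $E$ is at least $3/2$. The choice of $d$ gives $\bar f(z')\ge\frac32\|d\|$, so Axiom C fails.

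We now generalize this construction. Let
$$n_0=3\ \text{ under VRTS},\qquad n_0=4\ \text{ under CRTS},$$
and assume for the moment that $n=n_0$.

A *block* is a singleton set of indices under VRTS, and a pair of one input index and one output index under CRTS. Let $\ell_S(v)$ be the mean of the coordinates of $v$ in the block $S$. Fix three distinct blocks $S_1,S_2,S_3$ and write $\ell_i=\ell_{S_i}$. These blocks cover all indices. Under CRTS they are the edges of a tree on the four indices.

For $K>3$, let $r^i$ have coordinates $1$ on $S_i$ and $-K$ elsewhere. Define four DMUs with positive inputs and outputs by
$$a^0=(K+1)(-\mathbf 1,\mathbf 1),\qquad a^i=a^0+r^i\quad(i=1,2,3). \tag{2.1}$$
Table 1 is the case $K=4$. Let $\Lambda=\{0\}$ under VRTS and $\Lambda=\mathbb Ra^0$ under CRTS. Every $\ell_S$ vanishes on $\Lambda$, and
$$\ell_i(r^i)=1,\qquad -K\le\ell_S(r^i)\le-\frac{K-1}2\quad(S\ne S_i). \tag{2.2}$$

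**Proposition 2.1.** For the data (2.1), $E=F_1\cup F_2\cup F_3$, where $F_i$ is the hull of $a^0$ and $a^i$.

*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. By (2.2), there is $\varepsilon>0$ such that $\ell_i+\varepsilon(\ell_j+\ell_k)$ vanishes at $r^i$. This functional has positive coefficients, vanishes on $\Lambda$, and is negative at $r^j$ and $r^k$. It is therefore maximized over $T$ on $F_i$, and $F_i\subseteq E$.

Next, $a^i+a^j<\tau a^0$ for some $\tau>0$. Under VRTS, $\tau=2$ works. Under CRTS, it suffices that every output of $a^i+a^j$ be smaller than every input. If $S_i$ and $S_j$ share no output, the outputs are at most $K+3$ and the inputs at least $2K$. Otherwise they share no input, and the corresponding bounds are $2K+4$ and $3K+1$. Both cases follow from $K>3$.

Hence a combination of the data with positive weights on two of $a^1,a^2,a^3$ is dominated. □

**Proposition 2.2.** Let $R>1$ and $K>32R+5$, and let $U$ be a neighborhood of $a^0$. For every sufficiently small compact neighborhood $B=-B$ of the origin, there are $z\le z'\le a^0$ in $U$ such that
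$$(z+B)\cap E\ne\emptyset,\qquad (z'+sB)\cap E=\emptyset\quad(0\le s\le R).$$

*Proof.* Put $\nu(v)=\max_i|\ell_i(v)|$. For any $v$ and $i$ we can write
$$v=\lambda+\bar v,\qquad \lambda\in\Lambda,\qquad \bar v_k=\ell_i(v)\ \ (k\in S_i),\qquad \|\bar v\|_\infty\le5\nu(v). \tag{2.3}$$
This is trivial under VRTS. Under CRTS, choose $\lambda$ to equalize the two coordinates in $S_i$. Every other index is at most two tree edges away from $S_i$, and crossing an edge increases $|\bar v_k|$ by at most $2\nu(v)$. This proves (2.3). In particular, $|\ell_S(v)|\le5\nu(v)$ for every block $S$.

Let $m=\max_B\nu>0$. Since $B=-B$, there are $d\in B$ and $i$ with $\ell_i(d)=\nu(d)=m$. Write $d=\lambda+\bar d$ as in (2.3), choose $k\notin S_i$, and set
$$z=a^0+mr^i-\bar d,\qquad z'=a^0-(K-5)me_k. \tag{2.4}$$
The coordinates of $z-a^0$ are zero on $S_i$ and at most $-(K-5)m$ elsewhere. Thus $z\le z'\le a^0$. If $B$ is small, then $z,z'\in U$ and $z+d=a^0+\lambda+mr^i\in F_i$.

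Now let $q\in E$. By Proposition 2.1,
$$v:=q-z'=\lambda'+tr^j+(K-5)me_k$$
for some $j$, $t\ge0$ and $\lambda'\in\Lambda$. At least two blocks avoid $k$; under CRTS this holds because the other three indices include both an input and an output. Choose such a block $S\ne S_j$. Then
$$\ell_S(v)\le-t(K-1)/2, \tag{2.5}$$
so $t(K-1)\le10\nu(v)$ and $tK\le15\nu(v)$.

Evaluating at $v$ one of $\ell_1,\ell_2,\ell_3$ whose block contains $k$, we obtain
$$\nu(v)\ge-tK+(K-5)m/2 .$$
Therefore $\nu(v)\ge(K-5)m/32>Rm$, and $v\notin sB$ for $0\le s\le R$. □

The next proposition is our main negative result. The data are chosen before the norm.

**Proposition 2.3.** Let $N+M\ge n_0$, $J\ge4$ and $R>1$. There is a data set of this size such that, for every norm:

1. there are $z\le z'$ in $T_+$ with $\bar f(z')\ge R\bar f(z)>0$;
2. there are $z\le z'$ in $T_+$ with $\bar f_{xy}(z')\ge R\bar f_{xy}(z)>0$;
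3. $\hat f$ violates Axiom C′.

*Proof.* First let $n=n_0$ and $J=4$, and take (2.1) with $K>32R+5$. Assertion 1 follows from Proposition 2.2 with a small ball as $B$.

For assertion 2, let $l$ minimize $\|e_l\|$, choose $S_i\ni l$, and put $d=|S_i|me_l$ with $m>0$ small. Then $\ell_i(d)=\nu(d)=m$, so we may define $z\le z'$ by (2.4). Since $d\ge0$ and $z+d\in E$,
$$0<\bar f_{xy}(z)\le2m\|e_l\|.$$
If $q\in E$ and $v=q-z'\ge0$, then (2.5) forces $t=0$. Nonnegativity of $v$ on $S_i$ then forces $\lambda'=0$. Hence
$$\bar f_{xy}(z')=(K-5)m\|e_k\|\ge R\bar f_{xy}(z).$$

For larger $n$, start from an example with at most $N$ inputs and at most $M$ outputs. Let $\iota$ be a linear map that duplicates inputs and outputs until the required numbers are reached. Since $\iota v\ge0$ if and only if $v\ge0$, the data $\iota a^j$ have frontier $\iota E$. Assertions 1 and 2 follow by applying the case already proved to the norm $\|\iota v\|$. For larger $J$, add dominated DMUs.

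Finally, suppose that $\hat f$ satisfies C′, and let $(q,\hat z)$ attain $\hat f(z)$. Then $\hat f(\hat z)\le\|q-\hat z\|=\hat f(z)$, which forces $\hat z=z$. Thus $\hat f=\bar f$, contradicting assertion 1. □

The same data also defeat norms that vary continuously with the activity, such as the weighted norms of [1], and nonconvex symmetric distances.

**Proposition 2.4.** On the data of Proposition 2.3, the measure $\inf_{q\in E}\rho(z,q)$ violates Axiom C on $T_+$ in each of the following cases.

1. For some norm and some $\kappa<R$, we have $\|q-z\|\le\rho(z,q)\le\kappa\|q-z\|$ for all $q\in E$ and all $z$ near DMU 0.
2. $\rho(z,q)=\|q-z\|_z$, where each $\|\cdot\|_z$ is a norm and $z\mapsto\|v\|_z$ is continuous on $T_+$ for every $v$.
3. $\rho(z,q)=\phi(q-z)$, where $\phi\ge0$ is continuous and even, $\phi(0)=0$, and $\phi$ is bounded away from zero outside each neighborhood of $0$.

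*Proof.* The hypotheses are preserved by composition with $\iota$, so assume $n=n_0$. In case 1, apply Proposition 2.2 to a ball of small radius $\varepsilon$. The measure is at most $\kappa\varepsilon$ at $z$ and at least $R\varepsilon$ at $z'$.

Pointwise convergence of norms on $\mathbb R^n$ is uniform on compact sets, so case 2 reduces to case 1.

In case 3, take $B=\{\phi\le\varepsilon\}$ with $\varepsilon$ small. The measure is at most $\varepsilon$ at $z$. It exceeds $\varepsilon$ at $z'$, because $E-z'$ is closed and misses $B$, and $\{\phi\le2\varepsilon\}$ is compact. □

Neither size bound in Proposition 2.3 can be lowered.

**Proposition 2.5.** If $N+M<n_0$ or $J\le3$, then every data set admits a norm for which $\bar f=\hat f$ is strongly monotonic over $E$.

*Proof.* Monotonicity of $\bar f$ implies $\hat f=\bar f$, so we only need C′ for $\bar f$. Steps 1 and 3 give sufficient conditions, and Steps 2 and 4 verify them.

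*Step 1.* Suppose that there are $w>0$ and $\beta$ with
$$E\subseteq\{z\mid wz\ge\beta\},\qquad \partial T\cap\{z\mid wz>\beta\}\subseteq E. \tag{2.6}$$
Scale $(w,\beta)$ so that all $w_k\ge2$, and put $\|v\|=\|v\|_1+|wv|$. Let $z\prec z'$ in $T$. By splitting the segment $[z,z']$, we may assume that $wz'\le\beta$ or $wz\ge\beta$. Let $q\in E$ be closest to $z$, and put $v=q-z\ne0$ and $d=z'-z$.

If $wz'\le\beta$, then $w(v-d)\ge0$, and
$$\bar f(z')\le\|v-d\|\le\|v\|+\|d\|_1-wd<\bar f(z).$$

If $wz\ge\beta$, put $v'=v+\max\{0,-wv\}e_1/w_1$. Then $wv'\ge0$ and $\|v'\|\le\|v\|$. Since $q\prec z'+v'$, the point $z'+v'$ is outside $T$. Hence $z'+\theta v'\in\partial T$ for some $\theta\in[0,1)$. This point belongs to $E$ by (2.6), so $\bar f(z')\le\theta\|v\|<\bar f(z)$.

*Step 2.* Under VRTS with $n=2$, $E$ is a point or a decreasing concave polygonal arc. The rest of $\partial T$ consists of two rays leaving its endpoints in the directions $-e_1$ and $-e_2$. A line through the endpoints with positive normal satisfies (2.6).

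Under CRTS with $n=3$, place the single input or single output last. Rescale the DMUs to $a^j=(b^j,\sigma)$, where $\sigma=\pm1$ and $-\sigma b^j>0$. The section of $T$ at height $\sigma$ is the planar VRTS set $T^1=\operatorname{conv}\{b^j\}-\mathbb R^2_+$. Let $E^1$ be its frontier.

If $u>0$ is maximized over $T^1$ at $b$, then $(u,-\sigma ub)>0$ is maximized over $T$ on the ray through $(b,\sigma)$. Conversely, $(b,\sigma)$ is dominated whenever $b$ is. Thus
$$E=\{t(b,\sigma)\mid t\ge0,\ b\in E^1\}.$$
Let $ub=\beta^1$ be the line chosen above for $T^1$, and put $w=(u,-\sigma\beta^1)>0$. Points of $T$ with $\sigma z_3\le0$ satisfy $z\le0$, hence $wz\le0$. Every other boundary point has the form $z=t(b,\sigma)$ with $t>0$ and $b\in\partial T^1$, and then $wz=t(ub-\beta^1)$. So (2.6) holds with $\beta=0$.

*Step 3.* Suppose that $E=G_1\cup G_2$, where $G_1\cap G_2\ne\emptyset$ and $G_i$ is the set of maximizers over $T$ of some $w^i>0$. We allow $G_1=G_2$, which covers CRTS with $n=2$. Put
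$$s_i(z)=\max_{q\in T}w^iq-w^iz,\qquad \pi(v)=|w^1v|+|w^2v|.$$
The set $s_2(G_1)$ is a closed interval with endpoints $0$ and $\bar s\le\infty$. Hence, for $z\in T$,
$$\min_{q\in G_1}\pi(q-z)=s_1(z)+\max\{0,s_2(z)-\bar s\},$$
which satisfies C′. The same holds for $G_2$, and therefore for the minimum over $E$.

It remains to replace $\pi$ by a norm. Hoffman's theorem [8] states that, for each matrix $A$, there is $H>0$ such that the 1-norm distance from any $z$ to any nonempty set $\{q\mid Aq\le b\}$ is at most $H\|(Az-b)^+\|_1$. Given $z\in T$ and $q\in E$, it yields $q'\in T$ with
$$w^iq'=w^iq\ \ (i=1,2),\qquad \|q'-z\|_1\le H\pi(q-z),$$
where $H$ is independent of $z$ and $q$. Then $q'\in E$. So the norm $\max\{\pi(v),\|v\|_1/H\}$ gives the same least distance as $\pi$.

*Step 4.* Let $J\le3$. Let $W_j$ be the set of $w=(w^x,w^y)>0$ for which DMU $j$ has the largest value of $wa^j$ under VRTS, or of $w^yy_j/w^xx_j$ under CRTS. Then $E$ is the union of the hulls of those groups of DMUs whose sets $W_j$ have a common point.

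The sets $W_j$ are relatively closed and cover the connected set $\mathbb R^n_{++}$. So the intersection graph of the nonempty ones is connected. Unless this graph is a triangle, Step 3 applies.

If it is a triangle, all three pairwise midpoints are efficient. Suppose that $E\ne P$. Then a difference $d=\sum_j\mu_ja^j$ of two points of $P$ satisfies $0\prec d$. Some $\mu_j$ is nonnegative, because $\sum_j\mu_j=0$ under VRTS and outputs are positive under CRTS. Adding a small positive multiple of $d$ to the midpoint of the other two DMUs gives a point of $P$ that dominates it, a contradiction. Hence $E=P$. A positive vector maximized at the mean of the DMUs is maximized on all of $P$, and Step 3 applies again. □

The technology in the counterexample of [1] is generated by two DMUs. By Proposition 2.5, it admits a strongly monotonic norm.

## 3. An Axiomatic Characterization of Asymmetric Distances

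A *gauge* is a convex, positively homogeneous function $\gamma:\mathbb R^n\to[0,\infty)$. It is continuous and satisfies the triangle inequality, but it need not be symmetric. Define
$$f_\gamma(z)=\inf\{\gamma(q-z)\mid q\in E\},$$
and consider the condition
$$\gamma(v)=0\iff v\le0. \tag{Z}$$

Under (Z), the triangle inequality shows that $\gamma$ is nondecreasing. The infimum is also attained. Under VRTS, $E$ is compact. Under CRTS, $E$ is a closed cone on which $\gamma$ is positive away from the origin, and $\gamma(q-z)\ge\gamma(q)-\gamma(z)$.

The measure $\hat f$ equals $f_{\hat\gamma}$ for the gauge $\hat\gamma(v)=\min_{d\ge0}\|v+d\|$, which satisfies (Z).

We call a vector $v$ *flat* if $\gamma(v+te_k)=\gamma(v)>0$ for some $k$ and $t>0$. We call $v$ *exceptional* if it has exactly one positive coordinate $v_j$, it has at least one negative coordinate, and every subgradient of $\gamma$ at $v$ is a multiple of $e_j$.

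**Proposition 3.1.** Let $N+M\ge3$ and let $\gamma$ be a gauge.

1. $f_\gamma$ is weakly monotonic over $E$ for every VRTS data set if and only if (Z) holds.
2. $f_\gamma$ is strongly monotonic over $E$ for every VRTS data set if and only if (Z) holds and every flat vector is exceptional.

Both conditions are also sufficient under CRTS, and when $N+M=2$.

*Proof.* The VRTS model commutes with translations, so any finite subset of $\mathbb R^n$ may serve as data in the necessity arguments. If the difference of two points has coordinates of both signs, their frontier is the segment joining them.

*Sufficiency in 1.* This is the argument of [1]. Axiom C holds because $\gamma$ is nondecreasing. Moreover, $f_\gamma(z)=0$ if and only if $q\le z$ for some $q\in E$, that is, if and only if $z\in E$.

*Necessity in 1.* Let $v\not\le0$. Use the data $\{v\}$ if $v\ge0$, and the data $\{v,e_k\}$ if some $v_k<0$. In both cases $v\in E$ and $0\in T\setminus E$. Hence $\gamma(v)\ge f_\gamma(0)>0$.

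Now fix $k$, and choose $j,l$ so that the three indices are distinct. Use the data $\{0,\ \varepsilon e_l-e_j-e_k\}$ with $\varepsilon>0$. Axiom C gives
$$\min_{0\le t\le1}\gamma\bigl(t\varepsilon e_l+(1-t)e_j-te_k\bigr)=f_\gamma(-e_j)\le f_\gamma(-e_j-e_k)\le\varepsilon\gamma(e_l).$$
Letting $\varepsilon\to0$, we find $t\in[0,1]$ with $\gamma((1-t)e_j-te_k)=0$. The preceding paragraph forces $t=1$. Thus $\gamma(-e_k)=0$ for every $k$, and (Z) follows.

*Necessity in 2.* By part 1, (Z) holds. Suppose that $v$ is not exceptional and that $\gamma(v+te_k)=\gamma(v)>0$ with $t>0$. It suffices to find data with
$$0\in T,\qquad v\in E,\qquad f_\gamma(0)=\gamma(v), \tag{3.1}$$
since then $f_\gamma(-te_k)\le f_\gamma(0)$, contrary to C′.

If $v\ge0$, use the data $\{v\}$. Otherwise $v$ has coordinates of both signs. Every subgradient $\xi$ at $v$ satisfies $\xi v=\gamma(v)>0$ and $\xi v'\le\gamma(v')$ for all $v'$. In particular, $\xi\ne0$, and $\xi\ge0$ by (Z). Since $v$ is not exceptional, there are a subgradient $\xi$ and indices $j\ne l$ with $v_j>0$ and $\xi_l>0$.

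Use the data $\{v,Le_l\}$ with $L>\max\{v_l,\gamma(v)/\xi_l\}$. Then $0\in T$ and $E=[v,Le_l]$. For $q\in E$ we have $\gamma(q)\ge\xi q\ge\gamma(v)$, which proves (3.1).

*Sufficiency in 2.* Suppose that $z\prec z'$ in $T$ and $f_\gamma(z)\le f_\gamma(z')$. Let $q$ attain $f_\gamma(z)>0$, and put $v=q-z'$. Then
$$f_\gamma(z')\le\gamma(v)\le\gamma(q-z)=f_\gamma(z)\le f_\gamma(z').$$
Equality holds throughout, so $v$ is flat and hence exceptional. Let $v_j$ be its positive coordinate. The only subgradient at $v$ is $ce_j$ with $c=\gamma(v)/v_j>0$, so $\gamma$ is differentiable at $v$.

For $0<s<1$, convexity gives $q-sv\in T$. Choose $q+\Delta\in E$ with $\Delta\ge-sv$. Then $\Delta_i\ge0$ for all $i\ne j$, and at least one of these inequalities is strict. Fix $w>0$ that is maximized over $T$ at $q$. From $w\Delta\le0$ we obtain
$$\Delta_j<0,\qquad \|\Delta\|_1\le C|\Delta_j|\le Csv_j,$$
where $C$ depends only on $w$. For small $s$, it follows that
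$$\gamma(q+\Delta-z')=\gamma(v)+c\Delta_j+o(|\Delta_j|)<f_\gamma(z'),$$
a contradiction.

Neither sufficiency argument used VRTS or $n\ge3$. □

By part 1, the costless moves must be exactly the free disposals. In particular, no larger cone of costless trade-offs can be fixed independently of the data. Part 2 excludes piecewise linear gauges.

**Proposition 3.2.** If $N+M\ge3$ and the gauge $\gamma$ is a maximum of finitely many linear functions, then $f_\gamma$ fails to be strongly monotonic over $E$ for some VRTS data set.

*Proof.* We may assume (Z). The function $s\mapsto\gamma(\mathbf 1-se_1)$ is positive and nonincreasing, and has finitely many linear pieces. It is therefore eventually constant. This gives a flat vector with at least two positive coordinates, which is not exceptional. □

A nonlinear gauge does meet the conditions. Define
$$\gamma^*(v)=\frac{\|v^+\|_1^2}{\|v\|_1},\qquad\gamma^*(0)=0,\qquad f^*=f_{\gamma^*}. \tag{3.2}$$
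Thus the total required improvement is multiplied by its share of the total change. If the target dominates the assessed activity, this is the ordinary 1-norm distance.

The idea of obtaining strictness by giving some credit for deterioration is present in [7] and in Wierzbicki's augmented achievement functions [13]. In (3.2), the rate of credit tends to zero with the share of improvement. This is why no constant has to be fitted to the data.

**Proposition 3.3.** The function $\gamma^*$ is a gauge that satisfies (Z) and has no flat vector. Hence $f^*$ is strongly monotonic over $E$ for every data set under VRTS or CRTS.

Moreover, let $\kappa$ be such that every point of $E$ maximizes over $T$ some $w$ with $\mathbf 1\le w\le\kappa\mathbf 1$. Then, for $z\le z'$ in $T$,
$$\frac{\|z'-z\|_1}{(1+\kappa)^2}\le f^*(z)-f^*(z')\le\|z'-z\|_1 .$$

*Proof.* Since $\|v\|_1=2\|v^+\|_1-\mathbf 1v$, we have
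$$\gamma^*(v)=\max_{0\le\theta\le1}\bigl\{2\theta\|v^+\|_1-\theta^2\|v\|_1\bigr\}=\max_{0\le\theta\le1}\bigl\{2\theta(1-\theta)\|v^+\|_1+\theta^2\,\mathbf 1v\bigr\}.$$
The last expression is a maximum of convex, positively homogeneous functions. So $\gamma^*$ is a gauge, and (Z) is clear from (3.2).

The maximum is attained at $\theta(v)=\|v^+\|_1/\|v\|_1$, where we set $\theta(0)=1$. Using this value of $\theta$ at $v+d$ gives
$$\gamma^*(v+d)\ge\gamma^*(v)+\theta(v)^2\|d\|_1\qquad(d\ge0). \tag{3.3}$$
Since $\theta(v)>0$ whenever $\gamma^*(v)>0$, no vector is flat, and Proposition 3.1 applies.

For the lower bound, let $q$ attain $f^*(z)$ and put $v=q-z'$. The vector $w$ associated with $q$ satisfies $wv\ge0$. Hence $\|(-v)^+\|_1\le\kappa\|v^+\|_1$ and $\theta(v)\ge1/(1+\kappa)$. Now apply (3.3) with $d=z'-z$. The upper bound follows from the triangle inequality. □

Such a $\kappa$ always exists, because $E$ has finitely many faces. It is not needed to compute $f^*$.

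**Proposition 3.4.** For every norm and every $0<\delta<1$, there is a gauge $\gamma_\delta$ such that, for every data set under VRTS or CRTS, $f_{\gamma_\delta}$ is strongly monotonic over $E$ and
$$(1-\delta)\hat f\le f_{\gamma_\delta}\le\hat f\quad\text{on }T.$$

*Proof.* Choose $c>0$ with $\|v\|\ge c\|v\|_1$ for all $v$, and put
$$\gamma_\delta=(1-\delta)\hat\gamma+\delta c\gamma^*.$$
This gauge satisfies (Z), and it has no flat vector by (3.3). The bounds follow from $0\le c\gamma^*(v)\le c\|v^+\|_1\le\hat\gamma(v)$. □

As with $\hat f$, a closest target under these measures need not dominate the assessed activity. For $n\ge n_0$ this cannot be avoided with gauges. The proof of assertion 2 of Proposition 2.3 uses only positive homogeneity and positivity on $\mathbb R^n_+\setminus\{0\}$, so it applies to every gauge satisfying (Z).

## 4. Computation and Unit Invariant Variants

### 4.1. A conic formulation

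The value $f^*(z)$ is the minimum of $\tau\ge0$ subject to
$$q\in E,\qquad q-z=d-s,\qquad d,s\ge0,\qquad(\mathbf 1d)^2\le\tau(\mathbf 1d+\mathbf 1s). \tag{4.1}$$
Indeed, put $\alpha=\|(q-z)^+\|_1$ and $\beta=\|(z-q)^+\|_1$. The possible values of $(\mathbf 1d,\mathbf 1s)$ are $(\alpha+t,\beta+t)$ with $t\ge0$. The ratio $(\alpha+t)^2/(\alpha+\beta+2t)$ is nondecreasing in $t$, so $t=0$ is optimal. On each efficient face, (4.1) is a second-order cone program.

Consider the VRTS counterexample of [1]. In the coordinates $(x_1,x_2,y)$, its frontier is $(1+4t,\,1+4t,\,10+t/2)$ for $0\le t\le1$. The activity $(2,4,10)$ dominates $(5,5,10)$, yet every $p$-norm places it farther from $E$.

For $(2,4,10)$, the distance (3.2) is convex in $t$ and equals $t^2/(34t-16)$ on $[3/4,1]$. Its minimum is $16/289$, attained at $t=16/17$. For $(5,5,10)$, the distance is $8-15t/2$, with minimum $1/2$. Thus $f^*$ ranks the two activities correctly.

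### 4.2. RAM type and ratio type efficiency measures

Under VRTS, suppose that every input and output has a positive observed range. Let $\Gamma$ be the diagonal matrix of reciprocal ranges, and let $\Omega$ be the part of $T$ lying between the observed minima and maxima. Define
$$h^*(z)=1-\frac1n\min_{q\in E}\gamma^*\bigl(\Gamma(q-z)\bigr).$$
Under either VRTS or CRTS, put $\psi(z)=(-\log x,\log y)$, taken coordinatewise, and define
$$g^*(z)=\exp\Bigl(-\min_{q\in E\cap T_+}\gamma^*\bigl(\psi(q)-\psi(z)\bigr)\Bigr)\qquad(z\in T_+).$$
These are strongly monotonic counterparts of the weakly monotonic measures in Propositions 4.1 and 3.6 of [1].

**Proposition 4.1.** Both $h^*$ and $g^*$ are unit invariant, equal $1$ exactly at the efficient activities of their domains, and strictly increase with respect to $\prec$. Moreover, $h^*$ is translation invariant, $0\le h^*\le1$ on $\Omega$, and $0<g^*\le1$ on $T_+$.

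*Proof.* The invariance properties follow from the definitions. The gauge $\gamma^*(\Gamma v)$ satisfies (Z) and has no flat vector, so Proposition 3.1 applies to $1-h^*$. For $z\in\Omega$ and $q\in E\subseteq\Omega$, we have $\gamma^*(\Gamma(q-z))\le\|\Gamma(q-z)\|_1\le n$.

The set $\psi(E\cap T_+)$ is compact under VRTS. Under CRTS it is the sum of a compact set and the line $\mathbb R(-\mathbf 1,\mathbf 1)$, and $\gamma^*$ is positive in both directions of that line. So the minimum defining $g^*$ is attained. Since $\psi$ is an order isomorphism, (Z) shows that $g^*(z)=1$ exactly when $z\in E$.

Let $z\prec z'$ and let $q$ be optimal for $z$. Then $\gamma^*(\psi(q)-\psi(z))>0$. The value $\gamma^*(\psi(q)-\psi(z'))$ is either zero or, by (3.3), strictly smaller than this. Hence $g^*(z)<g^*(z')$. □

## 5. Conclusions and Future Research

This paper has strengthened both main results of [1]. The negative result extends from $p$-norms to all norms, including those fitted to the data, and the data sizes at which it holds are now known exactly. The positive result extends from weak to strong monotonicity, on the original frontier and with no data-dependent parameter. Under VRTS in dimension at least three, the gauges that work for all data are completely characterized.

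Two questions are left open. The conditions of Proposition 3.1 are sufficient under CRTS, but we have not determined the exact conditions there. Also, (4.1) is convex only face by face, and we do not know whether any gauge that is strongly monotonic on all data admits polynomial-time evaluation of $f_\gamma$ when the dimension is part of the input.
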